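\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newenvironment{proofclaim}{\noindent{\em Proof of the claim.}}{\hfill $\diamond$ \medskip}

\newcommand{\ccMAR}{\textsc{CC-MAR}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\QS}{\mathcal{Q}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\terminals}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\toll}{\mathrm{toll}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fes}{\mathrm{fes}}

\title{Multi-Agent Routing under Crossing Costs:\\ Faster Algorithms and the Complexity of Few Arcs}
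\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Crossing Cost Multi-Agent Routing (\ccMAR), $k$ agents choose paths in a mixed graph $G=(V,E,A)$, and an undirected edge is paid for once for every two agents that traverse it in opposite directions. Hanaka, Melissinos, and Ono introduced the model and showed that a minimum-cost solution can be found, up to polynomial factors, in time $|V|^{O(k^2)}$, in time $2^{2^{O(|E|)}}$, and in time $|A|^{O(k|A|)}$. They left the parameterized complexity for the number of arcs open.

We improve the three bounds to $(|V|+1)^{2k}$, $2^{O(|E|\log|E|)}$, and $(k+1)^{|A|}$, for arbitrary positive integer weights. We also answer the open question: parameterized by $|A|$, the problem is in XP, and it is W[1]-hard even on unweighted acyclic graphs. This contrasts with the zero-cost case, which is known to be FPT. Our reductions further show that an exponent $o(|A|)$ would solve $q$-\textsc{Clique} in time $f(q)n^{o(q)}$, and that a running time of $2^{o(|E|\log|E|)}$ times a polynomial would solve $q\times q$ \textsc{Permutation Clique} in time $2^{o(q\log q)}$.
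\end{abstract}

\section{Introduction}

Consider robots or vehicles that share narrow corridors but have no common clock. Two of them that are sent through a corridor in opposite directions may meet, and then one has to wait or back out. Two that follow each other cause no such trouble. Since the timing is unknown, a planner can only try to keep the number of possible head-on meetings small.

Hanaka, Melissinos, and Ono~\cite{HMO26} formalized this task as \textbf{Crossing Cost Multi-Agent Routing (CC-MAR)}. The network is a mixed graph $G=(V,E,A)$ with undirected edges $E$ and directed arcs $A$. Each of $k$ agents takes a path between its two terminals. An edge of weight $w$ that carries $x$ agents in one direction and $y$ in the other costs $wxy$, and arcs are free.

Deciding whether cost zero is achievable is the \textsc{Steiner Orientation} problem. Up to polynomial factors, it can be solved in time $|V|^{O(k)}$~\cite{CKN13}, in time $2^{|E|}$, and in time $2^{O(|A|)}$~\cite{HLMNOV25}. For minimizing the cost, the algorithms of~\cite{HMO26} are considerably slower. The exponent is quadratic in $k$, and the dependence on $|E|$ is doubly exponential. For $|A|$ alone, neither an XP algorithm nor a hardness result is given, and the question is posed as open. In this work we speed up the algorithms for $k$ and $|E|$ and classify the parameter $|A|$.

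\begin{table}[t]
\centering
\caption{Finding a minimum-cost solution of \ccMAR. Polynomial factors are omitted, and $\Gamma$ is the input.}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Parameter} & \textbf{Bound in \cite{HMO26}} & \textbf{This paper} & \textbf{Hardness} \\
\midrule
agents $k$ & $|V|^{O(k^2)}$ & $(|V|+1)^{2k}$ (Thm.~\ref{thm:k}) & W[1]-hard (known, see~\cite{CFS19})\\
edges $|E|$ & $2^{2^{O(|E|)}}$ & $2^{O(|E|\log|E|)}$ (Thm.~\ref{thm:E}) & $2^{o(|E|\log |E|)}$ would give $2^{o(q\log q)}$ for $q\times q$ \textsc{Permutation Clique} (Thm.~\ref{thm:hardE})\\
arcs $|A|$ & $|A|^{O(k|A|)}$ & $(k+1)^{|A|}$ (Thm.~\ref{thm:A}) & W[1]-hard; $f(|A|)|\Gamma|^{o(|A|)}$ would give $f'(q)n^{o(q)}$ for \textsc{Clique} (Thm.~\ref{thm:hardA})\\
\bottomrule
\end{tabularx}
\end{table}

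\subsection{Our contribution}

Table~\ref{tab:results} lists the results. All three algorithms are deterministic and allow weights written in binary.

Our main result concerns the number of arcs. We solve \ccMAR{} in time $(k+1)^{|A|}$ times a polynomial, so the problem is polynomial-time solvable for every fixed number of arcs. The same algorithm works with the feedback edge number in place of $|A|$. It rests on two facts: the fractional relaxation has no integrality gap, and its objective becomes convex once the total traffic on every arc is fixed. We then prove that the problem is W[1]-hard for $|A|$, by a reduction from $q$-\textsc{Clique} that uses $10q$ arcs. Thus, unless FPT${}={}$W[1], the FPT algorithm for \textsc{Steiner Orientation} does not extend to positive costs.

For the number of edges, we reduce the doubly exponential dependence to $2^{O(|E|\log|E|)}$. We show that in some optimal solution all agents follow shortest paths for one common length function. Everything we need to know about this function can be recovered by linear programming from $2|E|$ integers, each of size $O(|E|^4)$. A reduction from $q\times q$ \textsc{Permutation Clique} with $4q+2$ edges shows that the factor $\log|E|$ cannot be removed without a corresponding speed-up for that problem.

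For the number of agents, we obtain an exponent linear in $k$, and in fact linear in the number of distinct terminal pairs. This is the simplest of our results. It adapts the dynamic program of Cygan, Kortsarz, and Nutov~\cite{CKN13}, whereas~\cite{HMO26} calls that algorithm as a subroutine on $O(k^2)$ pairs.

Lower bounds of this kind have traditionally been stated under the Exponential Time Hypothesis (ETH). Recent manuscripts report that ETH is false~\cite{OpenAI26,Anthropic26}; see~\cite{KPSXZ26} for a discussion. We therefore do not assume ETH. We state our hardness results as unconditional reductions. For $|E|$, the assumption FPT${}\neq{}$W[1] already excludes an effective $2^{o(|E|)}$ dependence, because CNF-SAT reduces to \textsc{Steiner Orientation} with one edge per variable~\cite{AH02,HLMNOV25} and an effectively subexponential algorithm for CNF-SAT implies FPT${}={}$W[1] (see~\cite{KPSXZ26}). We do not derive the additional logarithmic factor from FPT${}\neq{}$W[1].

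\subsection{Related work}

\paragraph{Crossing costs and congestion games}
The model is a relative of Rosenthal's congestion games~\cite{Rosenthal73}. It is shown in~\cite{HMO26} that the total cost is a potential function, so every minimum-cost solution is a pure Nash equilibrium. That paper also studies the complexity of computing equilibria and gives FPT algorithms for parameters involving the diameter and the vertex cover number, which we do not revisit. We know of no later improvement of its running times.

\paragraph{Steiner Orientation}
Arkin and Hassin~\cite{AH02} proved NP-completeness on mixed graphs. The $|V|^{O(k)}$ algorithm of~\cite{CKN13} is complemented by the reduction of Chitnis, Feldmann, and Such\'y~\cite{CFS19}, which gives W[1]-hardness with $k$ linear in the clique size and applies to \ccMAR{} as well. Hanaka et al.~\cite{HLMNOV25} studied structural parameters. Their algorithm for $|A|$ branches to instances whose undirected components are paths and solves these by 2-SAT. Our hardness proof for $|A|$ uses undirected paths too, and shows that they become hard once crossings are counted.

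\paragraph{Quadratic programs and shortest path systems}
Searching over the few concave directions of a quadratic objective, and solving a convex problem for each choice, is the idea behind the approximation algorithm of Vavasis~\cite{Vavasis92}. In our setting these directions take integer values and the relaxation is exact. The algorithm for $|E|$ uses the classical fact that a vertex of a Minkowski sum determines its summands. The same principle underlies Chow's theorem on threshold functions~\cite{Chow61}, and vertex enumeration for such sums is central to convex combinatorial optimization~\cite{OR04}. Cizma and Linial~\cite{CL25} showed that systems of unique shortest paths are far fewer than consistent path systems, which is the phenomenon we exploit.

\section{Preliminaries}

\paragraph*{Notation and Problem Setting.}
Let $G=(V,E,A)$ be a mixed graph with a positive integer weight $w_e$ on each edge $e\in E$. It is \emph{unweighted} if all weights are $1$. Parallel edges and arcs are allowed, but our reductions do not use them. We write $\fes(G)$ for the feedback edge number of the underlying undirected multigraph.

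Each edge has two directions, which we call \emph{darts}. The set of darts is $\vec E$, the reverse of a dart $d$ is $\bar d$, and $w_d$ is the weight of its edge. Let $D$ be the digraph on $V$ whose arcs are $A\uplus\vec E$. A \emph{path} is a simple directed path in $D$, possibly a single vertex. For a path $P$, let $\chi(P)\in\{0,1\}^{\vec E}$ be the incidence vector of its darts. For $x\in\mathbb{R}_{\ge0}^{\vec E}$ define
\[
\cost(x)=\sum_{\{d,\bar d\}} w_d\,x_d\,x_{\bar d},
\]
where the sum has one term for each edge.

\medskip
\noindent\fbox{\begin{minipage}{.96\linewidth}
Crossing Cost Multi-Agent Routing (\ccMAR)\\
\textbf{Input:} $\Gamma=(G,\terminals)$, where $\terminals$ lists terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$, repetitions allowed.\\
\textbf{Strategy profile:} $\PS=(P_1,\dots,P_k)$, where $P_i$ is an $s_i$-$t_i$ path. Its \emph{load} is $x=\sum_i\chi(P_i)$.\\
\textbf{Goal:} Minimize $\cost(\PS)=\cost(x)$.
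\end{minipage}}
\medskip

We assume that a profile exists. We write $|\Gamma|$ for the input size, so $k\le|\Gamma|$. The decision version asks whether the optimum is at most a given number. The cost is nondecreasing in every coordinate, and
\begin{equation}\label{eq:expand}
\cost(x+y)=\cost(x)+\sum_{d\in\vec E}w_d\,x_{\bar d}\,y_d+\cost(y).
\end{equation}
A path never contains both $d$ and $\bar d$, so $\cost(\chi(P))=0$. A \emph{length function} $\ell$ assigns nonnegative lengths to darts. Arcs always have length $0$, so $\ell(P)=\ell\cdot\chi(P)$.

We use flow decomposition and polynomial-time linear programming. We also use the theorem of Kozlov, Tarasov, and Khachiyan~\cite{KTK80}: an exact rational minimizer of a convex quadratic function with rational coefficients, over a nonempty polytope given by rational inequalities, can be computed in polynomial time.

\paragraph*{Parameterized Complexity.}
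We follow the terminology of~\cite{CFKLMPPS15}. \textsc{Clique} asks whether an $n$-vertex graph has $q$ pairwise adjacent vertices, and is W[1]-hard for the parameter $q$. The problem $q\times q$ \textsc{Permutation Clique} of Lokshtanov, Marx, and Saurabh~\cite{LMS18} asks whether a graph on $[q]\times[q]$ has a clique of the form $\{(i,\pi(i)):i\in[q]\}$ for a permutation $\pi$ of $[q]$.

\section{Minimum-Cost Solution via Parameterization}

We begin with two facts about optimal solutions. The first is known, and the second drives the algorithm for $|E|$.

\paragraph*{Cycles}
A \emph{mixed cycle} is a simple directed cycle of $D$ that does not consist of a dart and its reverse. We call $G$ \emph{acyclic} if it has no mixed cycle. In that case $(V,E)$ is a forest, and its trees can be numbered $T_1,\dots,T_p$ so that every arc leads to a tree of larger index.

\begin{observation}[\cite{CKN13,HMO26}]\label{obs:acyclic}
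After polynomial-time preprocessing we may assume that $G$ is acyclic. The preprocessing does not increase $|V|$, $|A|$, $\fes(G)$, $k$, or the number of distinct terminal pairs.
\end{observation}

To see this, contract a mixed cycle to a vertex and delete the loops. Every path of $G$ becomes a walk, and shortcutting the walks does not raise the cost. Conversely, a path of the contracted graph visits the new vertex at most once, and we complete it by following the cycle in its fixed direction. These completions create no crossing. We repeat until no mixed cycle is left.

\paragraph*{Shortest paths}
Call a length function \emph{generic} if it is positive on all darts and different sets of darts have different total lengths.

\begin{lemma}\label{lem:short}
There are an optimal profile $(P_1,\dots,P_k)$ and a generic length function $\ell$ such that every $P_i$ is a shortest $s_i$-$t_i$ path with respect to $\ell$.
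\end{lemma}

\begin{proof}
Let $\lambda$ assign the values $2^0,\dots,2^{2|E|-1}$ bijectively to the darts, and let $L=2^{2|E|}$. Among all optimal profiles, choose one whose load $x$ minimizes $\lambda\cdot x$. Put $c(d)=w_dx_{\bar d}$ and $\ell=Lc+\lambda$. The length of a set of darts modulo $L$ determines the set, so $\ell$ is generic.

Fix $i$ and an $s_i$-$t_i$ path $Q$, and let $x'=x-\chi(P_i)$. By~\eqref{eq:expand},
\[
\cost(x)=\cost(x')+c(P_i)\qquad\text{and}\qquad \cost(x'+\chi(Q))\le\cost(x')+c(Q).
\]
The equality holds because $x'_{\bar d}=x_{\bar d}$ for every dart $d$ of $P_i$, and the inequality because $x'\le x$. Optimality gives $c(Q)\ge c(P_i)$. If $c(Q)>c(P_i)$, then $\ell(Q)-\ell(P_i)\ge L-\lambda(P_i)>0$. If $c(Q)=c(P_i)$, then replacing $P_i$ by $Q$ gives another optimal profile. Hence $\lambda(Q)\ge\lambda(P_i)$, and so $\ell(Q)\ge\ell(P_i)$.
\end{proof}

For a generic length function, all shortest paths between two given vertices use the same darts. So the lemma contains the following fact from~\cite{HMO26}.

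\begin{observation}\label{obs:identical}
In some optimal profile, agents with the same terminal pair use the same path.
\end{observation}

\subsection{Parameterized by the number of agents}

\begin{theorem}\label{thm:k}
If $\terminals$ contains $\kappa\le k$ distinct pairs, then a minimum-cost solution of $\Gamma=(G,\terminals)$ can be computed in time $(|V|+1)^{2\kappa}|\Gamma|^{O(1)}$.
\end{theorem}

\begin{proof}
As in~\cite{CKN13}, we sweep over the trees $T_1,\dots,T_p$ of an acyclic instance. Renumber the distinct pairs as $(s_i,t_i)$ for $i\in[\kappa]$, with multiplicities $\mu_i$. By Observation~\ref{obs:identical}, it suffices to choose one path for each of them. A path visits the trees in increasing order, and inside a tree it is determined by its first and last vertex. The total cost is the sum of the costs inside the trees.

Let $V_j$ be the vertex set of $T_j\cup\dots\cup T_p$, with $V_{p+1}=\emptyset$. For $z\in(V_j\cup\{\bot\})^\kappa$, let $\opt_j(z)$ be the minimum cost of sending $\mu_i$ agents along a common $z_i$-$t_i$ path for every $i$ with $z_i\ne\bot$. The value is $\infty$ if this is impossible. We have $\opt_{p+1}(\bot,\dots,\bot)=0$, and we want $\opt_1(s_1,\dots,s_\kappa)$.

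Fix $j\le p$ and write $J(z)=\{i:z_i\in V(T_j)\}$. For $y\in(V_j\cup\{\bot\})^\kappa$, let $\opt'_j(y)$ be the minimum of $\opt_{j+1}(z')$ over all $z'$ such that
\begin{itemize}
\item $z'_i=y_i$ for $i\notin J(y)$, and
\item for $i\in J(y)$, either $(y_i,z'_i)\in A$, or $y_i=t_i$ and $z'_i=\bot$.
\end{itemize}
This is the optimum when the agents of every $i\in J(y)$ must leave $T_j$, or stop, at $y_i$. Therefore
\[
\opt_j(z)=\min_y\bigl(c_j(z,y)+\opt'_j(y)\bigr).
\]
Here $y$ ranges over the tuples with $J(y)=J(z)$ that agree with $z$ outside $J(z)$, and $c_j(z,y)$ is the cost of sending $\mu_i$ agents along the $z_i$-$y_i$ path of $T_j$ for every $i\in J(z)$.

There are $O(|V|)$ tables with at most $(|V|+1)^\kappa$ entries each. Every entry is a minimum of at most $(|V|+1)^\kappa$ terms, and every term is computable in polynomial time. Storing the minimizers yields the paths.
\end{proof}

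\subsection{Parameterized by the number of edges}

\begin{theorem}\label{thm:E}
A minimum-cost solution of $\Gamma=(G,\terminals)$ can be computed in time
\[(16|E|^4+1)^{2|E|}\,|\Gamma|^{O(1)}=2^{O(|E|\log|E|)}|\Gamma|^{O(1)}.\]
\end{theorem}

\begin{proof}
Let $m=|E|\ge1$. Fix $(P_1,\dots,P_k)$ and $\ell$ as in Lemma~\ref{lem:short}; the algorithm knows neither. The plan is to (1) introduce $O(m^4)$ auxiliary agents whose shortest paths reveal all relevant comparisons of distances, (2) guess only their total load, and (3) recover their individual paths from this total by linear programming.

Let $R$ be the set of pairs $(u,v)$ of endpoints of edges such that a $u$-$v$ path exists. Then $|R|\le4m^2$. A \emph{probe} is a subset of $R$ of size one or two, so there are at most $16m^4$ probes. A \emph{route} of a probe $B$ is a $u$-$v$ path for some $(u,v)\in B$. Since $\ell$ is generic, all shortest routes of $B$ have the same incidence vector, which we denote by $\chi_B$. Let
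\[
y^*=\sum_B\chi_B\in\{0,\dots,16m^4\}^{\vec E}.
\]

For a vector $y\in\{0,\dots,16m^4\}^{\vec E}$, consider the following linear system $\mathrm{LP}(y)$, which does not involve $\ell$. For every probe $B$ and every $r=(u,v)\in B$, it has a variable $\alpha_{B,r}\ge0$ and a nonnegative $u$-$v$ flow $g_{B,r}$ of value $\alpha_{B,r}$ in $D$. If $u=v$, this flow is a circulation. Let $g_B$ be the restriction of $\sum_{r\in B}g_{B,r}$ to $\vec E$. We require
\[
\sum_{r\in B}\alpha_{B,r}=1\quad\text{for every }B,\qquad\text{and}\qquad\sum_Bg_B=y.
\]

\begin{claim}\label{cl:decode}
The system $\mathrm{LP}(y^*)$ is feasible, and each of its solutions has $g_B=\chi_B$ for all probes $B$.
\end{claim}

\begin{proofclaim}
Sending one unit along a shortest route of every probe gives a solution. Now take any solution. By flow decomposition, $g_B$ is a convex combination of incidence vectors of routes of $B$, plus a nonnegative vector coming from cycles. Hence $\ell\cdot g_B\ge\ell\cdot\chi_B$. Since $\ell$ is positive on darts, equality forces the second vector to vanish and all routes in the combination to be shortest. So equality implies $g_B=\chi_B$. Finally, $\sum_B\ell\cdot g_B=\ell\cdot y^*=\sum_B\ell\cdot\chi_B$, so equality holds for every $B$.
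\end{proofclaim}

For each agent $i$, let $R_i$ be the set of pairs $(u,v)\in R$ such that $s_i$ reaches $u$ and $v$ reaches $t_i$ using arcs only. The algorithm tries every $y\in\{0,\dots,16m^4\}^{\vec E}$, solves $\mathrm{LP}(y)$, and chooses a path $Q_i$ for each agent as follows.
\begin{itemize}
\item If some $s_i$-$t_i$ path uses arcs only, let $Q_i$ be such a path.
\item Otherwise, choose $r\in R_i$ with $g_{\{r,r'\}}=g_{\{r\}}$ for all $r'\in R_i$. Let $Q_i$ be any $s_i$-$t_i$ path all of whose darts lie in the support of $g_{\{r\}}$.
\end{itemize}
If a step fails, then $y$ is discarded. The cheapest profile found is returned. There are $(16m^4+1)^{2m}$ vectors, and each takes polynomial time.

It remains to show that $y=y^*$ is not discarded and gives $\chi(Q_i)=\chi(P_i)$ for all $i$. In the first case, both paths have length $0$ and contain no dart.

In the second case, let $u$ be the tail of the first dart of $P_i$ and $v$ the head of its last dart. Then $(u,v)\in R_i$ and $\ell\cdot\chi_{\{(u,v)\}}\le\ell(P_i)$. By Claim~\ref{cl:decode}, the equality $g_{\{r,r'\}}=g_{\{r\}}$ holds exactly when $\ell\cdot\chi_{\{r\}}\le\ell\cdot\chi_{\{r'\}}$. Hence a suitable $r$ exists, and every suitable $r$ minimizes $\ell\cdot\chi_{\{r\}}$ over $R_i$. A shortest route of $\{r\}$ extends by arcs to an $s_i$-$t_i$ walk, so $Q_i$ exists. It satisfies
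\[
\ell(Q_i)\le\ell\cdot\chi_{\{r\}}\le\ell(P_i).
\]
Since $P_i$ is shortest and $\ell$ is generic, $\chi(Q_i)=\chi(P_i)$.
\end{proof}

\subsection{Parameterized by the number of arcs}

\begin{theorem}\label{thm:A}
A minimum-cost solution of $\Gamma=(G,\terminals)$ can be computed in time $(k+1)^{\varphi}|\Gamma|^{O(1)}$, where $\varphi=\min\{|A|,\fes(G)\}$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:acyclic}, we may assume that $(V,E)$ is a forest. Extend it to a maximal spanning forest $F$ of the underlying multigraph, and let $A_0\subseteq A$ be the set of arcs outside $F$. Then $|A_0|=\fes(G)\le|A|$ in the preprocessed graph, so $|A_0|\le\varphi$.

A \emph{fractional profile} consists of a unit $s_i$-$t_i$ flow $g_i$ in $D$, with values in $[0,1]$, for every agent $i$. We write $g=\sum_ig_i$, and evaluate $\cost$ on the restriction of a flow to $\vec E$. Every profile is a fractional profile.

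\begin{claim}\label{cl:round}
A rational fractional profile can be turned in polynomial time into a profile of no larger cost.
\end{claim}

\begin{proofclaim}
Process the agents one at a time. For agent $i$, let $h=g-g_i$ and define the length function $c(d)=w_dh(\bar d)$. Let $P$ be a shortest $s_i$-$t_i$ path for $c$. Every unit $s_i$-$t_i$ flow has length at least $c(P)$, so~\eqref{eq:expand} gives
\[
\cost(g)=\cost(h)+c\cdot g_i+\cost(g_i)\ \ge\ \cost(h)+c(P)=\cost(h+\chi(P)).
\]
Hence we can replace $g_i$ by $P$.
\end{proofclaim}

For $b\in\{0,\dots,k\}^{A_0}$, let $\mathcal F_b$ be the polytope of fractional profiles with $g(a)=b_a$ for all $a\in A_0$.

\begin{claim}\label{cl:convex}
On $\mathcal F_b$, the cost agrees with a convex quadratic function that can be written down in polynomial time.
\end{claim}

\begin{proofclaim}
Fix an edge $e$ and one of its darts $d$. Let $S$ be the vertex set of the component of $F-e$ that contains the tail of $d$. The only connections between $S$ and $V\setminus S$ are $e$ and arcs of $A_0$. Summing flow conservation over $S$ and over all agents gives $g(d)-g(\bar d)=\delta_e$, where
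\[
\delta_e=|\{i:s_i\in S\}|-|\{i:t_i\in S\}|+\sum_{a\in A_0\text{ entering }S}b_a-\sum_{a\in A_0\text{ leaving }S}b_a .
\]
This number depends only on $b$. Thus $e$ contributes $w_e\bigl(g(d)^2-\delta_e\,g(d)\bigr)$, which is convex.
\end{proofclaim}

For every $b$ with $\mathcal F_b\neq\emptyset$, we minimize the cost over $\mathcal F_b$ using Claim~\ref{cl:convex} and~\cite{KTK80}, and round the minimizer by Claim~\ref{cl:round}. The rounded profile need not lie in $\mathcal F_b$, but this does not matter. We return the cheapest profile found. An optimal profile sends an integer number of agents, at most $k$, over each arc. So it lies in some $\mathcal F_b$, and for this $b$ we obtain a profile of at most its cost.
\end{proof}

Minimum-cost profiles are Nash equilibria~\cite{HMO26}, so we also obtain the following.

\begin{corollary}
A Nash equilibrium of minimum total cost can be computed within each of the time bounds of Theorems~\ref{thm:k}, \ref{thm:E}, and~\ref{thm:A}. In particular, an equilibrium can be found in polynomial time, for weights written in binary, whenever the number of arcs is bounded by a constant.
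\end{corollary}

\section{Hardness in Restricted Settings}

Both reductions produce unweighted acyclic graphs, and both use two kinds of agents. \emph{Heavy} agents are repeated many times, and their optimal profiles encode a candidate solution. \emph{Light} agents then evaluate the candidate.

Let $G$ be unweighted, and let $\HS$ and $\LS$ be lists of heavy and light pairs. A profile $\QS$ of $(G,\HS)$ with load $x$ gives each dart $d$ the length $x_{\bar d}$. Let $\toll(\QS)$ be the sum, over all $(s,t)\in\LS$, of the distance from $s$ to $t$ under these lengths. Let $\eta$ be the optimal cost of $(G,\HS)$, and let $\tau$ be the minimum toll of an optimal profile of $(G,\HS)$.

\begin{lemma}\label{lem:two}
Let $M=|E|\,|\LS|\,(|\HS|+|\LS|)+1$, and let $\terminals$ consist of $M$ copies of $\HS$ and one copy of $\LS$. For every integer $\tau_0$, the optimal cost of $(G,\terminals)$ is less than $M^2\eta+M(\tau_0+1)$ if and only if $\tau\le\tau_0$.
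\end{lemma}

\begin{proof}
We show that the optimum lies in the interval $[M^2\eta+M\tau,\ M^2\eta+M\tau+M)$. Suppose that all copies of $\HS$ follow one profile $\QS$ with load $x$, and that the light agents have load $y$. By~\eqref{eq:expand}, the cost is
\[
M^2\cost(\QS)+M\sum_{d}x_{\bar d}\,y_d+\cost(y).
\]
The sum is at least $\toll(\QS)$, with equality when the light agents take shortest paths. Moreover, $\cost(y)\le|E||\LS|^2<M$. This proves the upper bound.

By Observation~\ref{obs:identical}, some optimal profile has the form just considered. If $\QS$ is optimal for $(G,\HS)$, its cost is at least $M^2\eta+M\tau$. Otherwise its cost is at least $M^2\eta+M^2$, and $\tau\le|E||\LS||\HS|<M$.
\end{proof}

For each reduction it therefore suffices to construct $G,\HS,\LS$ in polynomial time, to determine $\eta$, and to give a threshold for $\tau$.

\subsection{Few arcs}

\begin{theorem}\label{thm:hardA}
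There is a polynomial-time reduction from \textsc{Clique} with clique size $q$ to the decision version of \ccMAR{} on unweighted acyclic graphs with $|A|=10q$ in which $(V,E)$ is a disjoint union of paths. Consequently, \ccMAR{} is W[1]-hard parameterized by $|A|$, and an algorithm running in time $f(|A|)|\Gamma|^{o(|A|)}$ would solve \textsc{Clique} in time $f'(q)n^{o(q)}$ for some function $f'$.
\end{theorem}

\begin{proof}
Let $G_0$ be a simple graph on $[n]$, and let $2\le q\le n$.

A \emph{track} $X$ is an undirected path on $3(n+1)$ vertices, divided from left to right into \emph{blocks} $1,\dots,n+1$. The vertices of block $p$ are $X_p^-,X_p,X_p^+$, in this order. The graph $G$ has a \emph{hub edge} $\{h_L,h_R\}$ and four tracks $S^i,R^i,T^i,U^i$ for every $i\in[q]$. For every $i$ we add ten arcs:
\begin{itemize}
\item from the left end of $S^i$ to $h_L$, and from its right end to $h_R$;
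\item from $h_L$ to the left end of $T^i$, and from $h_R$ to its right end;
\item from $h_L$ to the \emph{right} end of $U^i$, and from $h_R$ to its \emph{left} end;
\item from the left end of $R^i$ to the left ends of $T^i$ and $U^i$, and from the right end of $R^i$ to their right ends.
\end{itemize}
No arc enters $S^i$ or $R^i$, and no arc leaves $T^i$ or $U^i$. Hence $G$ is acyclic.

The list $\HS$ contains $(h_L,h_R)$ and $(h_R,h_L)$. For every $i\in[q]$ and $p\in[n+1]$, it also contains six pairs \emph{of index $(i,p)$}, namely
\[
(X_p^-,Y_p^+)\ \text{ and }\ (X_p^+,Y_p^-)\qquad\text{for }(X,Y)\in\{(S^i,T^i),\,(R^i,T^i),\,(R^i,U^i)\}.
\]
An agent of index $(i,p)$ that avoids the hub edge has exactly two paths. It \emph{goes left} if it leaves $X$ and enters $Y$ at their left ends, and it \emph{goes right} if it uses the right ends.

For $\theta\in\{0,\dots,n+1\}^q$, let $\QS_\theta$ be the profile in which the agents of index $(i,p)$ go left if $p\le\theta_i$ and go right otherwise.

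\begin{claim}\label{cl:threshold}
We have $\eta=1$, and the optimal profiles of $(G,\HS)$ are exactly the profiles $\QS_\theta$.
\end{claim}

\begin{proofclaim}
The two hub agents have unique paths and cross once. In $\QS_\theta$ nobody else uses the hub edge. On each track belonging to $i$, the agents going left stay within the blocks $p\le\theta_i$ and all move in one direction. The agents going right stay within the remaining blocks and all move in one direction. So $\cost(\QS_\theta)=1$.

Now take any profile of cost $1$. No other agent uses the hub edge, and there is no crossing on a track. Consider the agents $(X_p^-,Y_p^+)$ and $(X_p^+,Y_p^-)$. If the first goes right and the second goes left, they cross in block $p$ of $X$. If the first goes left and the second goes right, they cross in block $p$ of $Y$. So they go the same way.

If they go left, then both edges of block $p$ of $X$ are used leftwards, and both edges of block $p$ of $Y$ are used rightwards. If they go right, these directions are reversed. The choices $(S^i,T^i)$ and $(R^i,T^i)$ share a track, and so do $(R^i,T^i)$ and $(R^i,U^i)$. Hence all six agents of index $(i,p)$ go the same way.

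Finally, if index $(i,p)$ went right and index $(i,p+1)$ went left, there would be a crossing on the edge between blocks $p$ and $p+1$ of $S^i$. So the profile is some $\QS_\theta$.
\end{proofclaim}

Put $\sigma^i_p=1$ if $p\le\theta_i$, and $\sigma^i_p=-1$ otherwise.

\begin{claim}\label{cl:dist}
Under the lengths given by $\QS_\theta$, the distance from $S^i_p$ to $T^j_{p'}$ is $(1-\sigma^i_p\sigma^j_{p'})/2$, and the distance from $S^i_p$ to $U^j_{p'}$ is $(1+\sigma^i_p\sigma^j_{p'})/2$.
\end{claim}

\begin{proofclaim}
A path between these vertices walks to an end of $S^i$, moves to a hub vertex, possibly traverses the hub edge, and enters the target track at one of its ends. The hub edge has length $1$ in both directions.

Suppose $\sigma^i_p=1$. The edges to the left of $S^i_p$ are used only leftwards, so the left end is at distance $0$. Walking to the right end has length at least $1$, since the first step opposes a heavy agent in block $p$. If $\sigma^i_p=-1$, the two ends exchange roles. In the same way, the middle vertex of block $p'$ of $T^j$ or $U^j$ is reached at length $0$ from one end, and at length at least $1$ from the other. The free end is the left one exactly when $\sigma^j_{p'}=1$.

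Thus the distance is $0$ if the two free ends are attached to the same hub vertex, and it is exactly $1$ otherwise. They are attached to the same hub vertex when $\sigma^i_p=\sigma^j_{p'}$ in the case of $T^j$, and when $\sigma^i_p\ne\sigma^j_{p'}$ in the case of $U^j$.
\end{proofclaim}

For all $1\le i<j\le q$ and all ordered pairs $(u,v)$ of adjacent vertices of $G_0$, the list $\LS$ contains the four pairs
\[
(S^i_u,T^j_v),\qquad(S^i_{u+1},T^j_{v+1}),\qquad(S^i_u,U^j_{v+1}),\qquad(S^i_{u+1},U^j_v).
\]
By Claim~\ref{cl:dist}, their distances add up to
\[
2-\tfrac12\,(\sigma^i_u-\sigma^i_{u+1})(\sigma^j_v-\sigma^j_{v+1})=
\begin{cases}0&\text{if }\theta_i=u\text{ and }\theta_j=v,\\ 2&\text{otherwise.}\end{cases}
\]
Therefore
\[
\toll(\QS_\theta)=\tfrac12|\LS|-2\,\bigl|\{(i,j): i<j,\ \theta_i\text{ and }\theta_j\text{ are adjacent vertices of }G_0\}\bigr|.
\]
So $\tau\le\frac12|\LS|-2\binom q2$ if and only if $G_0$ has a clique of size $q$. The construction has polynomial size, and Lemma~\ref{lem:two} completes the proof.
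\end{proof}

The W[1]-hardness does not depend on repeated terminals. We can move every terminal occurrence to a new leaf attached by an undirected edge. This changes neither $|A|$ nor the optimum, because each new edge is used by one agent only. Also, $\fes(G)\le|A|$ for acyclic $G$, so the problem is W[1]-hard for the feedback edge number too.

\subsection{Few edges}

\begin{theorem}\label{thm:hardE}
There is a polynomial-time reduction from $q\times q$ \textsc{Permutation Clique} to the decision version of \ccMAR{} on unweighted acyclic graphs in which $E$ is a matching of size $4q+2$. Consequently, an algorithm running in time $2^{o(|E|\log|E|)}|\Gamma|^{O(1)}$ would solve $q\times q$ \textsc{Permutation Clique} in time $2^{o(q\log q)}$.
\end{theorem}

\begin{proof}
Let $G_0$ be a graph on $[q]\times[q]$, where $q\ge2$. The graph $G$ has the disjoint edges
\[
\{a_i,b_i\}\text{ and }\{a'_i,b'_i\}\ \ (i\in[q]),\qquad\{u_c,v_c\}\ \ (0\le c\le q-1),\qquad\{u'_c,v'_c\}\ \ (0\le c\le q+1),
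\]
together with all arcs $(b_i,a'_j)$ and all arcs $(v_c,u'_{c'})$. To add an agent \emph{with entrances $X$ and exits $Y$}, we create a new source with arcs to the vertices of $X$ and a new sink with arcs from the vertices of $Y$. The graph stays acyclic, and no path passes through a new vertex.

The list $\HS$ consists of the following agents.
\begin{itemize}
\item For all $1\le i\le j\le q$, a \emph{forward} agent with entrances $\{a_i,a_j\}$ and exits $\{b_i,b_j\}$, and a \emph{backward} agent with entrances $\{b_i,b_j\}$ and exits $\{a_i,a_j\}$.
\item The same agents for the primed vertices, each taken $q$ times.
\item For each $c$ in the respective range, $c$ copies of $(v_c,u_c)$ and $qc$ copies of $(v'_c,u'_c)$.
\end{itemize}
A forward or backward agent traverses exactly one edge, with index $i$ or $j$ as it chooses. The agents of the last kind have unique paths and cross no other heavy agent.

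\begin{claim}\label{cl:perm}
We have $\eta=(1+q^2)\sum_{t=1}^qt(q+1-t)$. In every optimal profile of $(G,\HS)$ there are permutations $\pi,\pi'$ of $[q]$ such that the dart $(a_i,b_i)$ has length $\pi(i)$ and the dart $(a'_j,b'_j)$ has length $q\pi'(j)$, for all $i$ and $j$. Every pair of permutations arises in this way.
\end{claim}

\begin{proofclaim}
Let $\Pi\subseteq\mathbb{R}^q$ be the Minkowski sum of the segments $[\mathbf e_i,\mathbf e_j]$ for $i\le j$, where $\mathbf e_i$ is the $i$th unit vector. A linear function with distinct coefficients is maximized over $\Pi$ by taking the better end of each segment, and this gives a permutation of $(1,\dots,q)$. So $\Pi$ is the convex hull of the permutation vectors.

Let $o=\frac{q+1}2(1,\dots,1)$. Every $x\in\Pi$ satisfies $\langle o,x-o\rangle=0$. All permutation vectors have the same Euclidean distance $\rho>0$ from $o$, and every other point of $\Pi$ is strictly closer to $o$.

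Let $x$ and $y$ be the forward and backward loads on the edges $\{a_i,b_i\}$. Both lie in $\Pi$. By the Cauchy--Schwarz inequality, the cost of these edges is
\[
\langle x,y\rangle=\|o\|^2+\langle x-o,y-o\rangle\ \ge\ \|o\|^2-\rho^2.
\]
Equality holds exactly when $y$ is a permutation vector $\pi$ and $x=2o-\pi$, and then the cost is $\sum_tt(q+1-t)$. Every $\pi$ is attained: each backward agent picks the index with the larger value of $\pi$, and each forward agent picks the index with the smaller value. The primed edges are independent of the others, and the same argument applies to their loads divided by $q$.
\end{proofclaim}

In every profile of $(G,\HS)$, the dart $(u_c,v_c)$ has length $c$ and the dart $(u'_c,v'_c)$ has length $qc$. Let $C=\{0,\dots,q^2+q+1\}$. Each $c\in C$ can be written as $c_1+qc_2$ with $0\le c_1\le q-1$ and $0\le c_2\le q+1$. A light agent of \emph{type} $(i,j,c)$ has entrances $\{a_i,u_{c_1}\}$ and exits $\{b'_j,v'_{c_2}\}$. It has exactly two paths, one through $a_i,b_i,a'_j,b'_j$ and one through $u_{c_1},v_{c_1},u'_{c_2},v'_{c_2}$. Under an optimal heavy profile, its distance is therefore
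\[
\min\{z_{ij},c\},\qquad\text{where }z_{ij}=\pi(i)+q\pi'(j).
\]

The map $(r,r')\mapsto r+qr'$ is a bijection from $[q]^2$ to $Z=\{q+1,\dots,q^2+q\}$. For $i,j\in[q]$, define $\gamma_{ij}:\mathbb Z\to\{0,1\}$ to be $0$ outside $Z$. On $Z$, let $\gamma_{ij}(r+qr')=1$ if and only if
\begin{itemize}
\item $i=j$ and $r=r'$, or
\item $i\neq j$ and the vertices $(i,r)$ and $(j,r')$ are adjacent in $G_0$.
\end{itemize}
For all $i,j\in[q]$ and $c\in C$, the list $\LS$ contains
\[
\mu_{ij}(c)=2+\gamma_{ij}(c-1)-2\gamma_{ij}(c)+\gamma_{ij}(c+1)\in\{0,\dots,4\}
\]
agents of type $(i,j,c)$.

For integers $z$ and $c$, the expression $\min\{z,c-1\}-2\min\{z,c\}+\min\{z,c+1\}$ equals $-1$ if $z=c$ and $0$ otherwise. Since $c-1,c,c+1\in C$ for every $c\in Z$, regrouping the terms gives
\[
\sum_{c\in C}\mu_{ij}(c)\min\{z,c\}=2\sum_{c\in C}\min\{z,c\}-\gamma_{ij}(z).
\]
As $(i,j)$ ranges over $[q]^2$, the number $z_{ij}$ takes each value of $Z$ exactly once, because $\pi$ and $\pi'$ are permutations. Hence the toll is
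\[
K-\sum_{i,j\in[q]}\gamma_{ij}(z_{ij}),\qquad\text{where }K=2\sum_{z\in Z}\sum_{c\in C}\min\{z,c\}
\]
depends only on $q$. The toll is at most $K-q^2$ if and only if $\gamma_{ij}(z_{ij})=1$ for all $i,j$. The terms with $i=j$ say that $\pi=\pi'$, and the other terms then say that $\{(i,\pi(i)):i\in[q]\}$ is a clique. The construction has size polynomial in $q$, and Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Conclusion}

We gave faster algorithms for \ccMAR{} parameterized by the number of agents, edges, and arcs. We also showed that the problem is in XP and W[1]-hard for the number of arcs, which answers the question of~\cite{HMO26}. For edges and arcs, our reductions show that the order of the exponent can only be lowered together with that of a basic clique problem.

Several questions remain. The reduction for $|A|$ creates only an inverse-polynomial gap, so an approximation scheme running in FPT time is not excluded. Our hardness results apply to the cheapest Nash equilibrium, and leave open whether \emph{some} equilibrium of a weighted instance can be found in FPT time for $|A|$. Finally, we do not know whether FPT${}\neq{}$W[1] alone excludes a running time of $2^{O(|E|)}|\Gamma|^{O(1)}$.

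\end{document}
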